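# Lossless Neighbor Sharing and Optimal Data Movement for Mixed CPU-GPU Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) with $L$ layers and fan-out $k$ needs about $k^L$ feature vectors per target node. Global Neighbor Sampling reduces this traffic by steering samples toward a GPU cache. This changes the sampling law, and on a $d$-regular graph with $n$ nodes it needs a cache of order $n/d$.

We show that exponential savings are possible with no change in the law of any target's computation tree. For every graph and every integer $m\ge2$, we give a polynomial-time sampler that lowers the growth rate of data movement from $k$ to $k/m$. Up to a polylogarithm of the maximum degree, its cache size is the exponential of the order-$m$ Rényi information between two sampled neighbors of one node. On undirected graphs with degree-proportional targets, the rate improves to $(k+1)/m-1$.

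On sparse random regular graphs this cache size is $n\,d^{-m/(m-1)+o(1)}$. There we prove that both rates are optimal, even against biased samplers that keep arbitrary functions of the features in GPU memory.

## 1 Introduction

The features of a giant graph do not fit on a GPU. They stay in host memory, and each mini-batch copies the features of the nodes it has sampled. Dong, Zheng, Yang and Karypis [7] found that this copying takes 60–80% of the training time in their benchmarks. Their method, Global Neighbor Sampling (GNS), periodically draws a cache and prefers cached neighbors. It raises a basic question: *how much data movement can a cache of size $M$ save without changing what the network computes?*

There is an apparent barrier. On a $d$-regular graph, at most $Md$ nodes have a cached neighbor. If $M=o(n/d)$ and the cache is independent of the current targets, almost none of them can use it.

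We pass this barrier by using the randomness of the targets themselves. In a random batch, a target has a few neighbors that happen to be adjacent to several other targets. It can pick those neighbors and share them. Which neighbors have this property depends on the rest of the batch, so the choice can still be uniform from the target's own point of view. The difficulty is to do this on an arbitrary graph, through all layers, while preserving the independence between the branches of each tree.

This paper makes three contributions.

1. We construct *Shared Neighbor Sampling* (SNS). On every graph it divides the effective fan-out by $m$, gives each tree exactly the node-wise sampling law, and has an explicit cache size (Theorem 1).
2. We show that sharing compounds across layers. For stationary targets, any lossless way of sharing first-layer samples $m$-fold yields the rate $k/m$ at all layers, with polylogarithmic overhead in the cache (Theorem 2).
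3. We prove unconditional lower bounds on random graphs (Theorem 3). At the cache sizes of Theorem 1, they match SNS up to $o(1)$ in the directed case and up to a factor $1+1/k+o(1)$ in the undirected case.

## 2 Background

### 2.1 Existing sampling algorithms

**Node-wise sampling.** We represent a graph on a node set $\mathcal V$, with $|\mathcal V|=n$, by its random-walk matrix $P$. All in- and out-degrees are at most $\Delta\ge2$. Targets are drawn from a distribution $\mu$, such as the uniform distribution on the training set. Put $\mu_\ell=\mu P^\ell$.

Node-wise sampling (NS) [8] labels the complete $k$-ary tree of depth $L$, which has $q=\sum_{\ell=0}^Lk^\ell$ positions. The root has law $\mu$. The children of a position labeled $v$ are independent draws from $P(v,\cdot)$. We write $\nu$ for the law of this labeled tree.

**Caching and coordinated sampling.** Static caches [12] and look-ahead eviction [15] exploit the overlap that independent sampling happens to produce. LADIES [17] and GNS [7] create more overlap and compensate with importance weights.

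The closest method to ours is LABOR [3], together with its extension across mini-batches [4]. Its basic form shares random numbers between targets and keeps each target's choice uniform *conditionally on the batch*. With $B$ uniform targets on a $d$-regular graph, such a choice is adjacent to another target with probability at most $Bd/n$. Its first layer therefore meets the same barrier as GNS.

**Couplings and small dense subgraphs.** Couplings of a fixed family of distributions with few disagreements or few distinct values are studied in [2, 16] and, as channel simulation, in [14]. Our family is random, and we couple entire trees.

Janzer, Sudakov and Tomon [11] show that a graph of average degree $d$ has a subgraph of average degree $s$ on about $nd^{-s/(s-2)}$ nodes. Our undirected threshold has this exponent with $s=k+1$. Their subgraph need not contain prescribed targets or support any sampling law.

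### 2.2 Mixed CPU-GPU training

A *window* is a list of $B$ independent targets with law $\mu$. A sampler assigns to each target a tree rooted at it. The sampler is **lossless** if every one of these trees has law exactly $\nu$. Each target's prediction and gradient then have their NS distributions, for every architecture and every fixed parameter value.

The GPU loads the union of the trees once per window. The *cache size* is the maximum size of this union. The *cost* is its expected size divided by $B$. Without any sharing, the cost is $q$.

## 3 Shared Neighbor Sampling (SNS)

### 3.1 Overview of SNS

SNS divides the current nodes into groups of $m$ and gives each group one common sampled neighbor. It uses a different division for each child position, and repeats the process on the new nodes.

Three facts make this work:

- The new nodes are again exactly independent, so the process can be iterated.
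- Different divisions have very little input in common, so the branches of a tree are almost independent.
- The remaining error can be removed by replacing a small fraction of the trees.

### 3.2 Stars and the cache size

Let $\lambda$ be a distribution on $\mathcal V$. Let $\lambda\otimes P$ be the law of $(v,u)$ with $v\sim\lambda$ and $u\sim P(v,\cdot)$.

An **$(m,R,\delta)$-star** for $\lambda$ is a joint law of a center $U$ and leaves $V_1,\dots,V_m$, invariant under permutations of the leaves, such that:

- $V_1\sim\lambda$ and $U\sim\lambda P$;
- $(V_1,U)$ is within total variation (TV) distance $\delta$ of $\lambda\otimes P$;
- the density $f_j$ of $(V_1,\dots,V_j)$ with respect to $\lambda^{j}$ satisfies $\mathbb E_{\lambda^j}f_j^2\le R^{j-1}$ for $2\le j\le m$.

Every graph has a canonical star. Put $\lambda'=\lambda P$ and draw $U\sim\lambda'$. Then draw the leaves independently with probabilities $\lambda(v)P(v,U)/\lambda'(U)$.

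To compute its parameter, let $u,u'$ be two independent sampled neighbors of one node $v\sim\lambda$. Define

$$
r(u,u')=\frac{\sum_v\lambda(v)P(v,u)P(v,u')}{\lambda'(u)\lambda'(u')},
\qquad
R_m(\lambda)=\big(\mathbb E\, r(u,u')^{m-1}\big)^{1/(m-1)}. \tag{1}
$$

Thus $\log R_m$ is the order-$m$ Rényi divergence of the law of these siblings from the product of its marginals.

For the canonical star, $f_j(v_1,\dots,v_j)=\sum_u\lambda'(u)\prod_i\big(P(v_i,u)/\lambda'(u)\big)$. Expanding the square gives $\mathbb E f_j^2=R_j(\lambda)^{j-1}$. Since $R_j$ is nondecreasing in $j$, this is an $(m,R_m(\lambda),0)$-star.

### 3.3 Sample shared neighbors

We use the following primitive, proved as Lemma 1. Given $b\gg R$ independent draws from $\lambda$, we can change a small fraction of them so that they become the leaves of $b/m$ *independent* stars.

A *cell* is an array of labeled elements. A *gadget* has $\omega$ input cells and $\omega$ output cells, called its ports. It shuffles all its input elements uniformly and applies the primitive. It then distributes the centers among its output cells in uniformly random order. Each center is joined to its $m$ input elements, which keep their original labels.

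Gadgets are organized by a rooted tree of *classes*, of depth $L$. In the general version, each class at level $\ell<L$ has $k$ child classes. In the undirected version, the root class has $k+1$ child classes, and each other class at level $\ell<L$ has $k+1-m$.

**Algorithm 1: SNS on one window.** The integers $\omega,Q,s$ are fixed in Appendix A.

1. Give each class at level $\ell$ exactly $Q$ cells of size $sm^{L-\ell}$. Place the $B=Qsm^L$ targets in the root class in uniformly random order.
2. For each edge of the class tree, create $Q/\omega$ gadgets. Attach the parent's cells to the input ports, and the child's cells to the output ports, by independent uniform bijections.
3. Run the gadgets from the top down. Gadgets with inputs at level $\ell$ use a star for $\mu_\ell$.
4. Propose a tree for each target.
   - In the general version, follow the $k$ downward edges of each element.
   - In the undirected version, every element above level $L$ has degree $k+1$. Omit one fixed child class of the root at the first step, and follow non-backtracking walks. List the leaves of each star in fresh random order.
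5. Correct the proposals as in Section 3.4, and load the union of the resulting trees.

### 3.4 Exact correction

Choose $j^*$ uniformly from $\{1,\dots,N\}$. Run steps 1–4 independently $N$ times, using the real window in run $j^*$ and fresh simulated windows in the others. No features are loaded during these runs.

Fix a position in the window, and let $T^1,\dots,T^N$ be its proposals. For each $j$, draw a fresh NS tree $\widetilde T^j$ with the same root as $T^j$. Using only these two lists, choose a root-preserving permutation $\sigma$ that maximizes the number of equalities $T^j=\widetilde T^{\sigma(j)}$. Output $\widetilde T^{\sigma(j^*)}$.

### 3.5 Theoretical analysis

**Theorem 1.** *Fix integers $k,L\ge1$ and $m\ge2$, and let $\varepsilon>0$. There is a constant $C=C(k,L,m,\varepsilon)$ such that, for every graph and every $\mu$, SNS is lossless with cache size at most*

$$
C\,(\log\Delta)^{4L+2}\max_{\ell<L}R_m(\mu_\ell),
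$$

*and has the following cost.*

*(a) The general version has cost at most $\displaystyle\sum_{\ell=0}^L(k/m)^\ell+\varepsilon$.*

*(b) If the graph is undirected, $\mu$ is proportional to degree, and $m\le k+1$, the undirected version has cost at most*

$$
1+\frac{k+1}{m}\sum_{\ell=0}^{L-1}\Big(\frac{k+1}{m}-1\Big)^{\ell}+\varepsilon .
$$

*For fixed $k,L,m,\varepsilon$, the number of arithmetic operations and random draws is polynomial in $n$ and $B$.*

In the setting of (b), reversibility gives $R_2=\operatorname{tr}P^4$. So on any undirected graph, a cache of size $\operatorname{tr}P^4$ times a polylogarithm lowers the growth rate from $k$ to $(k-1)/2$.

Suppose also that the graph is simple and $d$-regular, and that two distinct nodes have at most $c$ common neighbors. Siblings coincide with probability $1/d$, and then $r=n/d$. Otherwise $r\le cn/d^2$. Minkowski's inequality gives

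$$
R_m\le\min\{\,n/d,\;\; n\,d^{-m/(m-1)}+cn/d^2\,\}.
$$

On some graphs another star may beat the canonical one. The next theorem shows that the construction can exploit any such improvement.

Say that a sampler *shares $m$-fold up to $\delta$* if its depth-one samples can be divided into groups and a remainder as follows. Each group consists of at least $m$ occurrences of one node in distinct trees. The expected fraction of samples in the remainder is at most $\delta$.

**Theorem 2.** *Let $\mu P=\mu$ and $0<\delta<1$. Suppose some lossless sampler with window size $B_0$, of any fan-out and depth, shares $m$-fold up to $\delta$. Then for all $k,L,\varepsilon$ there is a lossless sampler with cache size at most $C(B_0+1/\delta)(\log\Delta)^{4L+2}$ and cost at most*

$$
\sum_{\ell=0}^L(k/m)^\ell+\varepsilon+C'\delta .
$$

*Here $C=C(k,L,m,\varepsilon)$ and $C'=C'(k,L,m)$.*

The proofs are in Appendices A and B.

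### 3.6 Summary and discussion

Trees in one window are correlated. A mini-batch of size $t$ can instead take one tree from each of $t$ independent windows. The whole mini-batch then has exactly its NS law, at the same cost and with $t$ times the cache.

These guarantees concern parameters chosen independently of the current windows. We do not analyze parameter updates made within a window. The constants and the polynomial running time are also large. Our results determine what is achievable, and they do not yet give a practical implementation.

## 4 Optimality on Random Graphs

### 4.1 Graphs and setup

Take $d$ independent uniform permutations of $\mathcal V$. The *directed model* has an edge from each node to each of its $d$ images. The *undirected model* forgets the directions. Throughout this section, $d\to\infty$, $d=n^{o(1)}$, and $k,L$ are fixed. An epoch consists of $n$ independent uniform targets, divided into consecutive mini-batches of size at most $M$.

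The lower bound allows much more than windowed sampling. Features are independent uniform elements of a prime field $\mathbb F$ with $|\mathbb F|>q$, held in read-only host memory. An **$M$-word machine** has at most $|\mathbb F|^M$ states. Its transition rule may depend arbitrarily on the graph, the entire target sequence and a random string. In each step it may emit outputs, and then it loads one feature and updates its state.

The machine completes the mini-batches in order. For each target it must output a $k$-ary tree of depth $L$ in the graph, rooted at that target, and the sum of the features over the tree's positions. We require only that, in expectation, all but $o(n)$ of its trees have $q$ distinct nodes. The model thus allows biased and feature-dependent sampling, any eviction policy, cached embeddings and compression.

### 4.2 Results

**Theorem 3.** *Fix a real $\alpha>1$ and let $M=n\,d^{-\alpha/(\alpha-1)+o(1)}$. In the directed model put $\rho=k/\alpha$. In the undirected model assume $\alpha\le k+1$ and put $\rho=(k+1)/\alpha-1$. With probability $1-o(1)$ over the graph, every $M$-word machine makes at least*

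$$
1+\frac k\alpha\sum_{\ell=0}^{L-1}\rho^{\ell}-o(1) \tag{2}
$$

*loads per target in expectation.*

**Corollary 4.** *Fix an integer $m\ge2$ and let $M=n\,d^{-m/(m-1)}(\log d)^{4L+4}$. The following hold with probability $1-o(1)$.*

- *In the directed model, the optimal number of loads per target is $\sum_{\ell=0}^L(k/m)^\ell+o(1)$, and SNS attains it.*
- *In the undirected model with $m\le k+1$, SNS is optimal within a factor $1+1/k+o(1)$.*

The proofs are in Appendix C. Table 1 illustrates the bounds.

**Table 1.** Limiting loads per target in the undirected model, for $k=15$ and $L=3$. Without sharing the cost is 3616.

| Cache size, up to logarithms | Lower bound | SNS |
|---|---|---|
| $n/d^{2}$ | 428.5 | 457 |
| $n/d^{4/3}$ | 49.75 | 53 |
| $n/d^{8/7}$ | 6.625 | 7 |
| $n/d^{16/15}$ | 1.9375 | 2 |

The bounds locate the cache size at which neighborhood explosion ends. In the directed model with $k\ge2$, a cache of size $nd^{-k/(k-1)+o(1)}$ gives cost $L+1+o(1)$. In the undirected model with odd $k\ge3$, a cache of size $nd^{-(k+1)/(k-1)+o(1)}$ gives cost at most $2L+1+o(1)$. In both cases, a cache smaller by any fixed power of $d$ has $\rho>1$, so the limiting cost is exponential in $L$.

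## 5 Conclusions

The growth rate of data movement can be lowered on every graph while each target keeps exactly its node-wise sampling law. Formula (1) gives a sufficient cache size. On random graphs the resulting trade-off is optimal at each integer sharing factor, so at those cache sizes neither bias nor coded storage improves the rate. The exact trade-off between these points remains open, as does a near-linear-time implementation.

## A Proof of Theorem 1

We allow an arbitrary $(m,R,\delta)$-star at each level, since Theorem 2 needs this. Logarithms are natural, and $O(\cdot)$ hides constants depending only on $k,L,m$. For $0<\eta<1/2$, set

$$
s=\lceil mR/\eta^2\rceil,\qquad \omega=\lceil m^2\log\Delta/\eta^2\rceil,\qquad D=(2\omega(k+1))^{2L+1}.
$$

Let $Q$ be the least multiple of $\omega$ with $Q\ge2D^2/\eta$. Every gadget then has at least $m^2R/\eta^2$ input elements.

Rearranging independent samples to impose dependence goes back to Iman and Conover [10]. We need a version with exactly independent outputs, which we obtain from Marton's sequential coupling [13].

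**Lemma 1.** *Fix an $(m,R,\delta)$-star for $\lambda$, and let $b\ge m^2R/\eta^2$ be a multiple of $m$. Given $X\sim\lambda^b$, one can generate $b/m$ independent copies of the star and a bijection between their leaves and the entries of $X$. The expected fraction of entries that differ from their leaf is at most $3\eta$.*

*Proof.* We extract one star at a time. Suppose the current array $X$ has law $\lambda^t$, with $t\ge m^2R$. Define the probability density

$$
Z(x)=\binom tm^{-1}\sum_{|S|=m}f_m(x_S).
$$

If $|S\cap S'|=j$, then $\mathbb E f_m(X_S)f_m(X_{S'})=\mathbb Ef_j^2$. This equals $1$ for $j\le1$, because each leaf has law $\lambda$. Two independent uniform $m$-sets meet in $j$ elements with probability at most $\binom mj(m/t)^j\le(m^2/t)^j/j!$. With $y=m^2R/t\le1$, we obtain

$$
\mathrm{KL}(Z\lambda^t\,\|\,\lambda^t)\le\mathbb EZ^2-1\le\frac{e^y-1-y}{R}\le\frac{m^4R}{t^2}.
$$

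Generate $Y\sim Z\lambda^t$ one coordinate at a time, coupling $X_i$ maximally with the law of $Y_i$ given $Y_1,\dots,Y_{i-1}$. By Pinsker's inequality, Cauchy–Schwarz and the chain rule, the expected number of changed entries is at most

$$
\sqrt{t\,\mathrm{KL}/2}\le m^2\sqrt{R/(2t)}.
$$

Next choose an $m$-set $S$ with probability proportional to $f_m(Y_S)$. Draw a center from the star law conditioned on the leaves $Y_S$. We have

$$
\Pr(Y=x,\ S=S_0)=\binom tm^{-1}f_m(x_{S_0})\,\lambda^t(x).
$$

So the extracted star has exactly the required law. The remaining array has law $\lambda^{t-m}$ and is independent of that star.

Repeat until fewer than $m^2R$ entries remain, and assign those to fresh independent stars. The expected number of changes is at most

$$
m^2R+\sum_{i=1}^{b/m}m^2\sqrt{\frac R{2mi}}\le m^2R+m\sqrt{2Rb}\le3\eta b .
$$

The conditional laws used above are ratios of sums of the tables $f_j$ over $m$-sets. They are computable in polynomial time for fixed $m$. ∎

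By induction on $\ell$, the labels of each class at level $\ell$ are independent with law $\mu_\ell$, even conditionally on the wiring chosen in step 2.

Fix a gadget, one of its ports, and a uniformly random element $J$ of that port. Its *observed star* $O$ consists of the labels of the center and the $m$ input elements of the star containing $J$. If $J$ is an input, we list it as the first leaf. The other leaves are listed in random order.

Let $W$ be the gadget's star law. Let $W(\cdot\mid z)$ be its conditional law given that the coordinate occupied by $J$ equals $z$.

**Lemma 2.** *Let $X$ be the array of labels in the port. Then*

$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(O\mid X,J),\,W(\cdot\mid X_J)\big)\le m(4\eta+\delta).
$$

*The probability that two leaves of this star lie in the same cell is at most $m^2/\omega$.*

*Proof.* Let $Z$ be the whole shuffled input array if the port is an input, and the array of all centers otherwise. In both cases $Z$ has independent, identically distributed entries.

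The allocation of these entries to the $\omega$ ports is uniform, and independent of $Z$ and of the outcome of Lemma 1. For outputs this holds by construction. For inputs it holds because a shuffled i.i.d. array is independent of the shuffle. This proves the second assertion.

View $J$ as a uniform index of $Z$. The other entries of its port form $Z_\sigma$, where $\sigma$ is a uniform ordered tuple of distinct indices other than $J$. Each such index belongs to $\sigma$ with probability at most $1/\omega$. The position of $J$ within its port is independent of $(Z,J,\sigma,O)$.

Call a star *valid* if $P(V_i,U)>0$ for all $i$. Put $Y=O$ if $O$ is valid, and $Y=\bot$ otherwise. Given $Z_J$, there are at most $\Delta^m$ valid stars. Hence

$$
H(Y\mid Z_J)\le\log(\Delta^m+1)\le2m\log\Delta .
$$

We now use the argument behind Shearer's inequality [6]. Condition on $J$ and $Z_J$. For a fixed set $S$ of other indices, independence of the entries gives

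$$
I(Y;Z_S)=\sum_{j\in S}I(Y;Z_j\mid Z_{S\cap[j-1]})\le\sum_{j\in S}I(Y;Z_j\mid Z_{[j-1]}).
$$

The terms on the right, summed over all $j$, total at most the entropy of $Y$. Average over $\sigma$, and use that $Z_\sigma$ is independent of $(Z_J,J,\sigma)$. This yields

$$
I(Y;Z_\sigma\mid Z_J)\le I(Y;Z_\sigma\mid Z_J,J,\sigma)\le\frac{2m\log\Delta}{\omega}\le2\eta^2 .
$$

By Pinsker's inequality, the law of $Y$ given the port and the position of $J$ is within expected distance $\eta$ of its law given $Z_J$.

By Lemma 1, $O$ differs from an exact sample of $W$ with probability at most $3m\eta$. Since $Z_J$ has the correct marginal,

$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(O\mid Z_J),W(\cdot\mid Z_J)\big)\le3m\eta .
$$

Finally, merging the invalid stars into $\bot$ decreases the TV distance from $W(\cdot\mid Z_J)$ by at most the mass that this law gives to invalid stars. That mass has expectation at most $m\delta$. Adding the three errors proves the lemma. ∎

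**Lemma 3.** *The proposal for each position in the window is within TV distance $O(\eta+\delta)$ of $\nu$.*

*Proof.* By the shuffle in step 1, it suffices to consider a uniformly random element of the root class. Explore from it for $L$ rounds. At each element reached, open every star containing it except the one through which it was reached, and list the new leaves in random order. This opens $O(1)$ stars and includes the proposed tree.

We compare this exploration with an *ideal* one of the same shape. In the ideal exploration, each new star is drawn from its star law conditioned only on the label of the element at which it is opened.

*Uniformity.* For each class edge, every parent element lies in exactly one star, and every child element is the center of exactly one star with $m$ leaves. So each step of the exploration maps a uniform element of one class to a uniform element of a class. Each element reached is therefore uniform in its class, independently of the entire construction. Both bounds of Lemma 2 apply to it.

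*The wiring is locally a tree.* Regard the wiring as a bipartite graph between cells and gadgets. A cell is a port of at most $k+1$ gadgets. Hence at most $D$ cells lie within $2L$ gadget steps of the starting cell.

Expose the ports in this neighborhood one at a time. Each is attached to a previously seen cell with probability at most $D/(Q-D)$. The neighborhood is therefore a tree, except with probability $D^2/(Q-D)\le\eta$.

*The Markov property.* Condition on such a wiring and starting cell. Let $\mathcal A$ contain the gadgets within $L$ steps, together with all gadgets needed to generate their inputs. This family is connected and lies in the tree just exposed.

Write $p(g)$ for the marginal probability of the contents of a gadget $g$, including its ports. Write $p(c)$ for that of a cell $c$. The inputs of a gadget are independent, so its conditional law given its inputs is $p(g)/\prod_{c\text{ input}}p(c)$. Multiplying from the top down, consistent contents of $\mathcal A$ have probability

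$$
\prod_{g\in\mathcal A}p(g)\ \prod_{c}p(c)^{1-\deg(c)}, \tag{3}
$$

where $c$ ranges over the ports of $\mathcal A$ and $\deg(c)$ counts the gadgets of $\mathcal A$ containing $c$.

Summing out gadgets from the leaves of the tree inward shows that (3) holds for every connected subfamily. Suppose, then, that a connected subfamily has been revealed and a new gadget is attached at a cell $c$. The conditional law of the new gadget is $p(g)/p(c)$. This remains true when the next gadget is chosen as a function of the revealed contents.

*The coupling.* Reveal an entire gadget whenever one of its stars is opened. Declare failure if the wiring is not locally a tree, or if an opened star has two leaves in one cell. Failure has probability $O(\eta)$.

Until failure, all elements reached lie in distinct cells, and every opening reveals a new gadget. Given the past, the next observed star therefore has law $\mathrm{Law}(O\mid X,J)$, where $X$ and $J$ are the current cell and element. Couple it maximally with the next ideal star.

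The probability of a first disagreement at this step is at most the unconditional expectation in Lemma 2. Summing over the steps, the two explorations are within distance $O(\eta+\delta)$.

*The ideal law.* In the general version, the proposed tree moves only from leaves to centers. Under the ideal law, its labels at depth $\ell$ have law $\mu_\ell$. Each transition is within average distance $\delta$ of $P$. The ideal tree is thus within $q\delta$ of $\nu$.

In the undirected version, the stars are canonical and $P$ is reversible with respect to $\mu$. Given a leaf $v$, the center $u$ has law $P(v,\cdot)$. Given $u$, all new leaves are independent with law $P(u,\cdot)$. The ideal exploration is a Markov chain indexed by a tree, and its proposed subtree has law exactly $\nu$. ∎

**Lemma 4.** *If the proposal is within distance $\tau$ of $\nu$ and $N\ge n\Delta^q/\eta^2$, the corrected tree has law $\nu$. It differs from the proposal with probability at most $\tau+2\eta$.*

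*Proof.* The runs are independent and identically distributed, so $j^*$ is independent of both lists. The trees $\widetilde T^j$ are independent with law $\nu$. Given the lists, $\sigma(j^*)$ is uniform. Hence the output has law $\nu$.

Let $a$ and $\widetilde a$ be the empirical distributions of the two lists. Match as many equal trees as possible. Each root occurs equally often in the two lists, so this matching extends to a root-preserving permutation. The unmatched fraction is $\sum_T(\widetilde a(T)-a(T))_+$.

Only the at most $n\Delta^q$ trees in the support of $\nu$ contribute to this sum. By Cauchy–Schwarz, each empirical distribution has expected $\ell_1$ error at most $\sqrt{n\Delta^q/N}\le\eta$ on that set. The bound follows. ∎

*Proof of Theorem 1.* Lemma 4 shows that SNS is lossless. Its cache size is at most $qB=qQsm^L$, which is at most $CR(\log\Delta)^{4L+2}$ for fixed $\eta$.

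The union of the final trees has at most one node per element of the construction, plus $q$ nodes per replaced tree. Each class at level $\ell$ has $B/m^\ell$ elements. There are $k^\ell$ such classes in the general version. In the undirected version there are $(k+1)(k+1-m)^{\ell-1}$ for $\ell\ge1$.

By Lemmas 3 and 4, replacements add $O(\eta+\delta)$ to the cost. Use canonical stars, so that $\delta=0$, and take $\eta$ small in terms of $\varepsilon$. The running time follows from Lemma 1 and the value of $N$. ∎

## B Proof of Theorem 2

Since $\mu_\ell=\mu$ for all $\ell$, Appendix A reduces the theorem to constructing an $(m,B_0+1/\delta,\delta)$-star for $\mu$.

Run the given sampler and choose one depth-one sample uniformly. Let $U$ be its label and $V_1$ its root. Losslessness gives $(V_1,U)\sim\mu\otimes P$.

Let $E$ be the event that this sample lies in the remainder or that an independent coin shows heads. Choose the bias of the coin so that $\Pr(E)=\delta$.

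- Outside $E$, choose $m-1$ further distinct members of the sample's group, uniformly and in random order. Let $V_2,\dots,V_m$ be their roots. Given the run and the group, the ordered $m$-tuple is uniform, so the leaves are exchangeable.
- On $E$, draw $V_2,\dots,V_m$ independently from $\beta=\mathrm{Law}(V_1\mid E)$, and then shuffle all the leaves.

Each leaf has law $\mu$, and $U$ has law $\mu P$. The law of $(V_1,U)$ has changed only on $E$, so it is within $\delta$ of $\mu\otimes P$.

It remains to bound the densities. Condition on the run. Outside $E$, any prescribed tuple of $j$ distinct tree indices is selected with probability at most $1/B_0$, because the first index is uniform. There are at most $B_0^j$ such tuples, and the roots of each have law $\mu^j$. This part contributes at most $B_0^{j-1}$ to $f_j$.

Since $\delta\beta\le\mu$, the part on $E$ contributes at most $\delta^{1-j}$. Using $\mathbb Ef_j=1$, we conclude that

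$$
\mathbb Ef_j^2\le\max f_j\le B_0^{j-1}+\delta^{1-j}\le(B_0+1/\delta)^{j-1}. \qquad\blacksquare
$$

## C Proofs of Theorem 3 and Corollary 4

Fix $0<\gamma<1$. In this appendix put $h=\lceil2qM/\gamma\rceil$, $s=h+2qM$ and $p=s/n$. The hypotheses give

$$
p\to0,\qquad s=n^{1-o(1)},\qquad dp=p^{1/\alpha+o(1)}.
$$

For $S\subseteq\mathcal V$, let $e(S)$ count the permutation edges with both ends in $S$, with multiplicity.

**Lemma 5.** *With probability $1-o(1)$ over the graph and the targets, the following holds. Let $I$ be any interval of the epoch, $A$ its set of targets, and $S\supseteq A$ any set with $|S|\le s$. Then*

$$
|A|\ge|I|-\gamma s,\qquad e(S)\le\alpha|S\setminus A|+\gamma s .
$$

*Proof.* An interval of length at most $2s$ has at least $\gamma s$ repeated targets with probability at most $2^{2s}(2p)^{\gamma s}$. A union bound excludes this for all intervals. Then $|A|\le s$ forces $|I|\le2s$, which gives the first inequality.

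For the second, fix the targets, $I$ and $w=|S\setminus A|\le s$. There are at most $n^w/w!\le e^sp^{-w}$ choices of $S$.

Any $t$ specified permutation edges leaving nodes of $S$ all end in $S$ with probability at most $p^t$. For $t=\lceil\alpha w+\gamma s\rceil$, it follows that

$$
\Pr(e(S)\ge t)\le\binom{sd}{t}p^t\le(e\,dp/\gamma)^t .
$$

Multiplying by the number of sets gives at most $p^{(\gamma/\alpha-o(1))s}$. The sum over all $I$ and $w$ is $o(1)$. ∎

We next cut the computation into segments, following Hong and Kung [9] and Borodin and Cook [5]. The linear-independence argument is the one used for algebraic problems by Abrahamson [1].

**Lemma 6.** *Fix the graph, the targets and the random string. With probability at least $1-|\mathbb F|^{-M}$ over the features, the trees output during any $h$ consecutive steps cover at most $s$ nodes.*

*Proof.* Start the machine in a fixed state, run it for at most $h$ steps, and condition on the values it loads. Its outputs are now fixed. The unloaded features remain independent and uniform.

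Suppose the output trees cover more than $2qM$ unloaded nodes. We can then choose $2M$ of the trees greedily, each containing an unloaded node absent from the earlier ones. That node has a coefficient between $1$ and $q$ in the tree's sum, and this is nonzero in $\mathbb F$. The $2M$ sums are thus linearly independent as functions of the unloaded features.

The reported values are therefore all correct with probability at most $|\mathbb F|^{-2M}$. Take a union bound over the $|\mathbb F|^M$ starting states. In the actual execution all outputs are correct, so the lemma follows. ∎

*Proof of Theorem 3.* Assume the conclusions of Lemmas 5 and 6, and cut the execution into segments of $h$ steps. Here $O(\cdot)$ hides constants depending only on $k,L,\alpha$.

Fix a segment. Let $I$ be the interval formed by the mini-batches output entirely within it. Let $b$ be the number of trees in $I$ with a repeated node, and call the other trees *injective*.

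Let $S_\ell$ consist of all targets of $I$ and all nodes at depth at most $\ell$ in its injective trees. Put $a=|S_0|$ and $w_\ell=|S_\ell|-a$. Lemma 6 gives $|S_L|\le s$.

Let $\ell<L$. In the directed model, all but at most $b$ nodes of $S_\ell$ have $k$ distinct out-neighbors in $S_{\ell+1}$. Hence

$$
k(a+w_\ell-b)\le e(S_{\ell+1})\le\alpha w_{\ell+1}+\gamma s .
$$

In the undirected model, all but at most $b$ targets have $k$ distinct neighbors in $S_{\ell+1}$. Every node of $S_\ell\setminus S_0$ has $k+1$, counting its parent. An edge is counted twice in this total only if both of its ends lie in $S_\ell$. Hence

$$
k(a-b)+(k+1)w_\ell\le e(S_\ell)+e(S_{\ell+1})\le\alpha(w_\ell+w_{\ell+1})+2\gamma s .
$$

In both models, therefore,

$$
w_{\ell+1}\ge(k/\alpha)\,a+\rho\, w_\ell-O(b+\gamma s).
$$

Put $\Phi=1+(k/\alpha)\sum_{\ell<L}\rho^\ell$. Since $\rho\ge0$ and $w_0=0$, iteration gives $s\ge\Phi a-O(b+\gamma s)$. Using $a\ge|I|-\gamma s$ and $s\le(1+\gamma)h$, we obtain

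$$
\Phi|I|\le(1+O(\gamma))\,h+O(b).
$$

If the machine makes $\Lambda$ loads, there are at most $\Lambda/h+1$ segments. Each boundary between segments splits at most one mini-batch, which has at most $M\le\gamma h$ targets. Summing over the segments gives

$$
\Phi n\le(1+O(\gamma))(\Lambda+h)+O(b_{\rm total}).
$$

Here $h=o(n)$ and $\mathbb E\,b_{\rm total}=o(n)$. By Markov's inequality, for all but an $o(1)$ fraction of the graphs, the conclusion of Lemma 5 holds with conditional probability $1-o(1)$. This set of graphs does not depend on the machine. Taking expectations and letting $\gamma$ tend to zero slowly proves (2). ∎

*Proof of Corollary 4.* In both models $P$ is doubly stochastic, so every $\mu_\ell$ is uniform. Let $d'\in\{d,2d\}$ be the degree, and put $K=P^{\top}P$. Formula (1) becomes

$$
R_m^{m-1}=n^{m-2}\sum_{u,u'}K(u,u')^m .
$$

Fix $u$ and expose the $O(d^2)$ edges within two steps of it. Except with probability $O(d^4/n)$, they form a tree. In that case

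$$
\sum_{u'}K(u,u')^m=d'^{-m}+d'(d'-1)\,d'^{-2m}\le2d^{-m}.
$$

The sum is always at most $1$. Since $d=n^{o(1)}$, it follows that $\mathbb E R_m^{m-1}=O(n^{m-1}d^{-m})$. By Markov's inequality, $R_m\le nd^{-m/(m-1)}\log d$ with probability $1-o(1)$. Theorem 1 therefore applies within $M$ words, including counters, with $\varepsilon$ tending to zero slowly.

The same exposure shows that, with probability $1-o(1)$, all but $o(n)$ nodes have $d'$ distinct out-neighbors. Each label of an NS tree is uniform, so each new child repeats an earlier label with probability at most $q/d'+o(1)$. Thus SNS outputs injective trees for all but $o(n)$ targets in expectation, and is an admissible machine. An incomplete last window adds only $o(n)$ loads.

Comparing Theorem 1 with Theorem 3 at $\alpha=m$ gives both assertions. ∎
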